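# Global convergence of the generalized Newton method under diagonal dominance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which componentwise nonlinearities in a diagonally dominant generalized equation can be linearized without losing global convergence. Let $f(u)_i=\varphi_i(u_i)$, where the $\varphi_i$ are continuously differentiable and $\varphi_i'\geqslant c>-\alpha$. We prove that the undamped generalized Newton method for $f(u)+g(u)\ni0$ converges from every starting point, for every $g$ that is m-accretive with modulus $\alpha$ in the maximum norm, if and only if

$$\frac{\varphi_i(t)-\varphi_i(s)}{t-s}<\varphi_i'(s)+\varphi_i'(t)+\alpha\qquad\text{for all } i \text{ and all } s\ne t.$$

In particular, Newton's method converges globally for $Au+u^3=b$ and $Au+\sinh u=b$ whenever $A$ is an H-matrix with positive diagonal.

When the $\varphi_i'$ are quasiconvex and satisfy a Lipschitz or logarithmic Lipschitz condition, we obtain error bounds of Kantorovich type. They need no smallness hypothesis, are independent of the dimension, and are attained. For separable problems, global convergence persists when each Newton step is replaced with any positive number of Jacobi or Gauss–Seidel sweeps.

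*Keywords:* Generalized equations; Generalized Newton method; Global convergence; Diagonal dominance; Kantorovich theorem

## 1. Introduction

Let $A=(a_{ij})$ be a real $n\times n$ matrix, let $\varphi_1,\dots,\varphi_n$ be differentiable real functions, and let $g_1,\dots,g_n$ be maximal monotone subsets of $\mathbb R\times\mathbb R$. Our model problem is

$$\sum_{j=1}^n a_{ij}u_j+\varphi_i(u_i)+g_i(u_i)\ni b_i,\qquad i=1,\dots,n. \tag{1.1}$$

It includes discretized semilinear elliptic equations and the corresponding obstacle problems. If we put $f(u)_i=\varphi_i(u_i)$ and collect the other terms in $g$, it takes the form

$$f(u)+g(u)\ni0. \tag{1.2}$$

The generalized Newton method [11,15] for (1.2) is

$$f(u^m)+f'(u^m)(u^{m+1}-u^m)+g(u^{m+1})\ni0,\qquad m=0,1,\dots. \tag{1.3}$$

When all the $g_i$ vanish, this is the ordinary Newton method for (1.1).

Uko [15] proved a Kantorovich theorem for (1.3) in Hilbert space. He also proved that, under diagonal dominance, generalized Jacobi and Gauss–Seidel schemes solve the linearized problems from any starting point. A monotone term such as $u_i|u_i|^q$ can therefore be treated in two ways. If it is put into $g_i$, convergence is global, but nonlinear resolvents must be evaluated. If it is put into $\varphi_i$, those resolvents disappear, but the convergence theorem requires a small initial residual. The later Kantorovich theorems in [7,14] also have smallness hypotheses.

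Uko compares linearizing a term with retaining it by means of asymptotic error constants. We ask the corresponding global question: *exactly which terms can be linearized without losing global convergence?*

The classical sufficient condition is that $A$ be an M-matrix and that the $\varphi_i$ be nondecreasing and all convex, or all concave. This is the Baluev theory of monotone Newton iterations [13, Section 13.3]. Moré [12] treated Newton–Gauss–Seidel methods under convexity. Related results for piecewise linear systems are due to Brugnano and Casulli [2] and to Ito and Kunisch [10].

The convex theory does not cover $u^3$ or $\sinh u$ when the solution changes sign. For nonconvex terms, global convergence has been obtained by modifying the method, for instance by damping [9] or by nesting two Newton iterations [3]. We know of no earlier global theorem for the unmodified method that covers these two nonlinearities with arbitrary data.

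Section 2 answers the question. The only obstruction is a cycle of period two for Newton's method on one scalar equation. In one variable this is in substance Coppel's theorem [6], and our point is that diagonally dominant coupling creates no further obstruction. The proof estimates diameters of orbits, an idea taken from Ćirić's work on quasi-contractions [5]. We then find the exact worst-case errors for two classes of nonlinearities. Section 3 specializes to (1.1) and shows that the inner iterations need not be run to convergence.

## 2. The main results

Let $I$ be a compact Hausdorff space and let $E=C(I)$, with norm $\|x\|=\max_{i\in I}|x_i|$. The main case is $I=\{1,\dots,n\}$, $E=\mathbb R^n$. The general case needs no extra work and admits differential operators.

Throughout, $f(x)_i=\varphi_i(x_i)$, where $\varphi_i(t)$ and $\varphi_i'(t)$ are continuous on $I\times\mathbb R$. Thus $f'(x)$ is multiplication by $\varphi_i'(x_i)$.

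We call $g\subset E\times E$ *dominant with modulus* $\alpha\geqslant0$ if $1+\mu g$ is onto for every $\mu>0$ and if, for any $[x,v],[x',v']\in g$, there is an index $i$ such that

$$|x_i-x_i'|=\|x-x'\|,\qquad (v_i-v_i')(x_i-x_i')\geqslant\alpha\|x-x'\|^2. \tag{2.1}$$

This is the pointwise form of the statement that $g-\alpha$ is m-accretive in $E$. It implies that $(1+\mu g)^{-1}$ is single-valued, with Lipschitz constant $1/(1+\mu\alpha)$. In particular, $g$ is closed.

We always assume the analogue of the weak coercivity condition of [15]:

$$\varphi_i'(t)\geqslant c\quad\text{for all } i,t,\qquad \sigma\equiv c+\alpha>0. \tag{2.2}$$

We use the notation

$$\psi_i(t)=\varphi_i(t)+\alpha t,\qquad \ell_i(s,t)=\psi_i(s)+\psi_i'(s)(t-s),$$

and write $\psi[s,t]=\int_0^1\psi'(s+\tau(t-s))\,d\tau$ for the divided difference. Note that $\psi_i'\geqslant\sigma$.

For comparison, we state the classical result [13, Section 13.3]. It is not used below.

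**Theorem 2.1.** *Let $A$ be a nonsingular M-matrix, and let $\varphi_1,\dots,\varphi_n$ be continuously differentiable, nondecreasing and convex. Then Newton's method for $Au+f(u)=b$ converges from every $u^0$, and $u^1\geqslant u^2\geqslant\cdots$.*

In our setting the iterates need not be monotone. The next two lemmas take the place of monotonicity.

**Lemma 2.2.** *Let $g$ be dominant with modulus $\alpha$, and let* (2.2) *hold. Then* (1.2) *has at most one solution, and the iterates* (1.3) *are uniquely defined for every $u^0\in E$. If $j,k\geqslant1$ and $u^j\ne u^k$, then, after possibly interchanging $j$ and $k$, there is an index $i$ such that*

$$u_i^j-u_i^k=\|u^j-u^k\|,\qquad \ell_i(u_i^{j-1},u_i^j)\leqslant\ell_i(u_i^{k-1},u_i^k). \tag{2.3}$$

**Proof.** For two solutions $u,u'$, (2.1) and (2.2) give $\sigma\|u-u'\|^2\leqslant0$.

Given $u^m$, choose $\mu>0$ with $\mu\varphi_i'(u_i^m)\leqslant1$ for all $i$. The solutions of (1.3) are the fixed points of

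$$y\mapsto(1+\mu g)^{-1}\big(y-\mu f(u^m)-\mu f'(u^m)(y-u^m)\big).$$

This map has Lipschitz constant $(1-\mu c)/(1+\mu\alpha)<1$, so it has exactly one fixed point.

Finally, (1.3) says that for $j\geqslant1$ there is $v^j\in g(u^j)$ with

$$v_i^j-\alpha u_i^j=-\ell_i(u_i^{j-1},u_i^j),\qquad i\in I. \tag{2.4}$$

Applying (2.1) to $[u^j,v^j]$ and $[u^k,v^k]$ gives (2.3). □

**Lemma 2.3.** *Let $\psi$ be continuously differentiable on an interval $J$, and put $\ell(s,t)=\psi(s)+\psi'(s)(t-s)$. Suppose that*

$$\psi'(s)\leqslant\Lambda,\qquad \psi'(s)+\psi'(t)-\psi[s,t]\geqslant\eta>0\qquad\text{for all } s,t\in J. \tag{2.5}$$

*If $s,s',t,t'\in J$ differ pairwise by at most $D$, then*

$$\ell(s,t)-\ell(s',t')\geqslant\Lambda(t-t')-(\Lambda-\eta)D. \tag{2.6}$$

**Proof.** Taking $s=t$ in (2.5) shows that $\eta\leqslant\psi'\leqslant\Lambda$. Let $y$ and $z$ be the smallest and the largest of the four points. If $s\geqslant s'$, write

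$$\ell(s,z)-\ell(s',y)=\psi'(s)(z-s)+\psi[s,s'](s-s')+\psi'(s')(s'-y).$$

If $s<s'$, write the same quantity as

$$\psi'(s)(z-s')+\big(\psi'(s)+\psi'(s')-\psi[s,s']\big)(s'-s)+\psi'(s')(s-y).$$

In each case three nonnegative lengths with sum $z-y$ are multiplied by coefficients that are at least $\eta$. Hence $\ell(s,z)-\ell(s',y)\geqslant\eta(z-y)$, and so

$$\ell(s,t)-\ell(s',t')\geqslant\eta(z-y)-\Lambda(z-t)-\Lambda(t'-y)=\Lambda(t-t')-(\Lambda-\eta)(z-y).$$

Since $z-y\leqslant D$, this proves (2.6). □

We can now answer the question of Section 1.

**Theorem 2.4.** *Fix $\alpha\geqslant0$ and suppose that* (2.2) *holds. The following statements are equivalent.*

(a) *For all $i\in I$ and all $s\ne t$,*

$$\varphi_i[s,t]<\varphi_i'(s)+\varphi_i'(t)+\alpha. \tag{2.7}$$

(b) *For every $g$ that is dominant with modulus $\alpha$, problem* (1.2) *has a unique solution $u$, and the iterates* (1.3) *converge to $u$ from every $u^0\in E$.*

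(c) *For every $i\in I$ and $b\in\mathbb R$, Newton's method for the scalar equation $\varphi_i(t)+\alpha t=b$ converges from every starting point.*

*Suppose that these statements hold and that $g$ is as in* (b). *Let $v^0\in g(u^0)$, and set*

$$r_0=\|f(u^0)+v^0\|/\sigma,\qquad J_i=[u_i^0-r_0,\,u_i^0+r_0]. \tag{2.8}$$

*Then there are constants $\eta,\Lambda$ such that every $\psi_i$ satisfies* (2.5) *on $J_i$. For any such constants,*

$$\sup_{j,k\geqslant0}\|u^j-u^k\|\leqslant r_0,\qquad \|u^m-u\|\leqslant r_0(1-\eta/\Lambda)^m. \tag{2.9}$$

**Proof.** To deduce (c) from (b), take $g(x)_i=\alpha x_i-b$, so that the components decouple.

Condition (2.7) says that the continuous function

$$H_i(s,t)=\psi_i'(s)+\psi_i'(t)-\psi_i[s,t]$$

is positive for $s\ne t$. We always have $H_i(s,s)\geqslant\sigma$. If (a) fails, the intermediate value theorem therefore gives $s\ne t$ with $H_i(s,t)=0$. Since

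$$\ell_i(s,t)-\ell_i(t,s)=(t-s)H_i(s,t),$$

Newton's method for the equation $\psi_i=b$, with $b=\ell_i(s,t)$, alternates between $s$ and $t$. Thus (c) implies (a).

Now assume (a). By compactness, each $\psi_i$ satisfies (2.5) on each compact interval, and the constants can be chosen independently of $i$ on the intervals $J_i$. To prove (b) we may assume that $g(u^0)$ is nonempty, since $g(u^1)$ always is.

We first bound the orbit. Fix $N$, let $D$ be the diameter of $\{u^0,\dots,u^N\}$, and suppose that $D>0$. We claim that every pair at distance $D$ includes the index $0$.

Otherwise $D=\|u^j-u^k\|$ with $j,k\geqslant1$, and we can choose $i$ as in (2.3). Apply Lemma 2.3 to $\psi_i$, on a compact interval containing the four numbers in (2.3). It gives

$$0\geqslant\ell_i(u_i^{j-1},u_i^j)-\ell_i(u_i^{k-1},u_i^k)\geqslant\eta D>0,$$

a contradiction.

Hence $D=\|u^j-u^0\|$ for some $j\geqslant1$. Choose $i$ by applying (2.1) to $[u^j,v^j]$ and $[u^0,v^0]$. Suppose that $u_i^j-u_i^0=D$; the other sign is symmetric. Since $D$ is the diameter, $u_i^{j-1}$ lies in $[u_i^0,u_i^j]$. Consequently

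$$\ell_i(u_i^{j-1},u_i^j)\geqslant\psi_i(u_i^0)+\sigma D.$$

On the other hand, (2.1) and (2.4) give

$$\ell_i(u_i^{j-1},u_i^j)\leqslant\alpha u_i^0-v_i^0=\psi_i(u_i^0)-(f(u^0)+v^0)_i.$$

It follows that $D\leqslant r_0$. Since $N$ is arbitrary, the first estimate in (2.9) holds. In particular, $u_i^m\in J_i$ for all $i$ and $m$.

Next, put

$$D_m=\sup_{j,k\geqslant m}\|u^j-u^k\|. \tag{2.10}$$

If $j,k\geqslant m+1$, the four numbers in (2.3) differ pairwise by at most $D_m$. Lemma 2.3 gives $\Lambda\|u^j-u^k\|\leqslant(\Lambda-\eta)D_m$, so that

$$D_{m+1}\leqslant(1-\eta/\Lambda)D_m.$$

Thus $u^m$ converges to some $u$, and $\|u^m-u\|\leqslant D_m$. By (2.4), $v^m\to-f(u)$. Since $g$ is closed, $u$ solves (1.2). Uniqueness was shown in Lemma 2.2. □

**Remark 2.5.** Suppose that each $\varphi_i'$ is *quasiconvex*, that is,

$$\varphi_i'(\tau)\leqslant\max\{\varphi_i'(s),\varphi_i'(t)\}\qquad\text{whenever } s\leqslant\tau\leqslant t. \tag{2.11}$$

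Then $\psi_i[s,t]\leqslant\max\{\psi_i'(s),\psi_i'(t)\}$, so (2.7) holds and we may take $\eta=\sigma$. This covers convex functions, concave functions, and functions that are first concave and then convex, such as $t|t|^q$ ($q>0$) and $\sinh t$. Different components may be of different types. In contrast, $\tanh t$ violates (2.7) when $\alpha$ is small.

**Remark 2.6.** Dominance cannot be replaced with strong monotonicity in the Euclidean norm. Let

$$f(x)=(x_1^3,x_2^3),\qquad g(x)=\frac1{17}\begin{pmatrix}24&334\\-334&24\end{pmatrix}x.$$

This $g$ has monotonicity modulus $24/17$. For $x=(4,-1)$ and $y=(1,4)$ we have

$$f(x)+f'(x)(y-x)=(-80,14)=-g(y).$$

Both $f$ and $g$ commute with the quarter turn that takes $x$ to $y$. Newton's method therefore cycles through $(4,-1)$, $(1,4)$, $(-4,1)$, $(-1,-4)$.

Under (2.11), the linear estimate in (2.9) can be replaced with a scalar recursion that describes both the initial phase and the final quadratic convergence.

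**Theorem 2.7.** *Let $g$ be dominant with modulus $\alpha$, and let* (2.2) *and* (2.11) *hold. Let $v^0\in g(u^0)$, and define $r_0$ and $J_i$ by* (2.8). *Then $\|u^m-u\|\leqslant r_m$ for all $m$ in each of the following cases.*

(a) *Each $\varphi_i'$ has Lipschitz constant $M>0$ on $J_i$, and*

$$r_{m+1}=r_m-\frac{\sigma}{M}\Big(\sqrt{1+2Mr_m/\sigma}-1\Big). \tag{2.12}$$

(b) *Each $\log(\varphi_i'+\alpha)$ has Lipschitz constant $K>0$ on $J_i$, and*

$$r_{m+1}=r_m-\frac{1-e^{-Kr_m}}{K}. \tag{2.13}$$

**Proof.** Theorem 2.4 applies and gives $D_0\leqslant r_0$. The right sides of (2.12) and (2.13) are nonnegative increasing functions of $r_m\geqslant0$. It therefore suffices to show that the diameters (2.10) satisfy the same recursions with $\leqslant$ in place of $=$.

Let $j,k\geqslant m+1$ and $d=\|u^j-u^k\|>0$. Put $D=D_m$ and $\varepsilon=D-d\geqslant0$. Choose $i$ as in (2.3), and drop it from the notation. We obtain four points $s,s',t,t'\in J_i$, differing pairwise by at most $D$, with $t-t'=d$ and

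$$0\geqslant\psi(s)-\psi(s')+p(t-s)+p'(s'-t'), \tag{2.14}$$

where $p=\psi'(s)$ and $p'=\psi'(s')$.

We may assume that $p\geqslant p'$. Otherwise replace $\psi(\tau)$ with $-\psi(-\tau)$ and $(s,t,s',t')$ with $(-s',-t',-s,-t)$. Since $s-t'\leqslant D$ and $s'-t'\leqslant D$, we have

$$t-s\geqslant-\varepsilon,\qquad t-s'\geqslant-\varepsilon.$$

Let $w=|s-s'|$ and define

$$\theta(\tau)=\psi'\big(\max\{s,s'\}-\min\{\tau,w\}\big),\qquad\tau\geqslant0.$$

Then $\theta\geqslant\sigma$, and $\theta$ inherits from $\psi'$ the regularity assumed in (a) or (b).

Suppose first that $s\leqslant s'$. Then $\theta(0)=p'$, and $\theta=p$ on $[w,\infty)$. By (2.11), $\theta\leqslant p$ everywhere. Thus (2.14) yields

$$\begin{aligned}0&\geqslant\int_0^\infty(p-\theta)\,d\tau+(p-p')(t-s')+p'd\\&\geqslant\int_0^\varepsilon(p-\theta)\,d\tau-(p-p')\varepsilon+p'd.\end{aligned}$$

This is the inequality

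$$\theta(0)D\leqslant\int_0^\varepsilon\theta\,d\tau. \tag{2.15}$$

Suppose next that $s>s'$. Then $\theta(0)=p$, and $\theta=p'$ on $[w,\infty)$. Now (2.14) reads

$$0\geqslant\int_0^w\theta\,d\tau+(p-p')(t-s)+p'(d-w).$$

Since $t-s\geqslant-\varepsilon$ and $w\leqslant D$, it follows that

$$\int_0^D\theta\,d\tau\leqslant\theta(0)\varepsilon. \tag{2.16}$$

In case (a), we have $\big|\int_0^\varepsilon\theta\,d\tau-\theta(0)\varepsilon\big|\leqslant M\varepsilon^2/2$. Either of (2.15) and (2.16) then implies

$$\sigma(D-\varepsilon)\leqslant\tfrac12M\varepsilon^2.$$

Hence $\varepsilon\geqslant(\sigma/M)(\sqrt{1+2MD/\sigma}-1)$.

In case (b), we have $e^{-K\tau}\leqslant\theta(\tau)/\theta(0)\leqslant e^{K\tau}$. So (2.16) gives $K\varepsilon\geqslant1-e^{-KD}$, while (2.15) gives

$$K\varepsilon\geqslant\log(1+KD)\geqslant1-e^{-KD}.$$

Since $d=D-\varepsilon$, taking the supremum over $j,k$ completes the proof. □

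Neither bound can be improved at any step.

**Theorem 2.8.** *Let $\sigma,r_0,M,K>0$. For every $N$ there is a problem in $\mathbb R^{N+1}$ satisfying the hypotheses of Theorem* 2.7(a) *for which $\|u^m-u\|=r_m$ for $m=0,\dots,N$. There is a problem in $\mathbb R^2$ satisfying the hypotheses of Theorem* 2.7(b) *for which $\|u^m-u\|=r_m$ for all $m$.*

**Proof.** Take $\alpha=0$ and $c=\sigma$. Write $\mathbf 1=(1,\dots,1)$ and let

$$g=\{[\tau\mathbf 1,v]:\ \tau\in\mathbb R,\ \max_i v_i=0\}.$$

If $[\tau\mathbf 1,v],[\tau'\mathbf 1,v']\in g$ and $\tau\geqslant\tau'$, then (2.1) holds at an index where $v_i=0$. Also, every $x$ belongs to $(1+\mu g)((\max_i x_i)\mathbf 1)$. Hence $g$ is dominant.

For (a), let $I=\{0,\dots,N\}$ and

$$\varphi_i(t)=\sigma t+\tfrac12M\big((t-r_i)^+\big)^2,$$

with $r_i$ given by (2.12). For (b), let $I=\{0,1\}$ and

$$\varphi_0(t)=\sigma t,\qquad\varphi_1(t)=\sigma\int_0^te^{K\tau^+}d\tau.$$

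All these functions are convex and have the required regularity. In both cases the solution is $u=0$.

Take $u^0=r_0\mathbf 1$. Since $\min_i\varphi_i(r_0)=\sigma r_0$, the vector $v^0=\sigma r_0\mathbf 1-f(u^0)$ lies in $g(u^0)$, and (2.8) returns the prescribed $r_0$.

Suppose that $u^m=r_m\mathbf 1$. Then $u^{m+1}=\tau\mathbf 1$ for some $\tau$, and (2.4) gives $\ell_i(r_m,\tau)\geqslant0$ for all $i$. In case (a), for $m<N$,

$$\ell_{m+1}(r_m,r_{m+1})=\sigma r_{m+1}-\tfrac12M(r_m-r_{m+1})^2=0.$$

In case (b), $\ell_1(r_m,r_{m+1})=0$. Therefore $\tau\geqslant r_{m+1}$, and Theorem 2.7 gives equality. □

**Remark 2.9.** In case (a), put $h_m=Mr_m/\sigma$. Then $h_0$ is the maximum-norm counterpart of the parameter that must be at most $\frac12$ in [15, Theorem 2.11]. Here it is arbitrary. The numbers $z_m=\sqrt{2h_m}$ satisfy

$$z_{m+1}=\sqrt{1+z_m^2}-1.$$

Hence, as $h_0\to\infty$, the worst-case number of steps needed to bring the error below $\sigma/M$ is $(1+o(1))\sqrt{2h_0}$. From then on, $h_{m+1}\leqslant h_m^2/2$ gives quadratic convergence.

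**Remark 2.10.** The hypothesis in case (b) is the generalized self-concordance condition of Bach [1]. Put $t_m=Kr_m$, so that $t_{m+1}=t_m-1+e^{-t_m}$. If $t_m\geqslant1$, then every earlier decrement is at least $1-e^{-1}$. This gives $\sum_{k<m}e^{-t_k}<1$, and hence $t_m<t_0-m+1$. Therefore $t_m<1$ whenever $m\geqslant t_0$. Since also $t_{m+1}\leqslant t_m^2/2$, we obtain

$$\|u^m-u\|\leqslant K^{-1}2^{1-2^j}\qquad\text{for } m=\lceil Kr_0\rceil+j,\quad j\geqslant0. \tag{2.17}$$

**Remark 2.11.** Consider the Poisson–Boltzmann problem

$$-\Delta u+\sinh u=b\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,$$

where $\Omega$ is a smooth bounded domain and $b\in C(\overline\Omega)$. Take $I=\overline\Omega$. Let $g(x)=-\Delta x-b$, defined for those $x\in E$ that vanish on $\partial\Omega$ and whose distributional Laplacian lies in $E$.

The maximum principle gives (2.1) with $\alpha=0$, and $1+\mu g$ is onto by $W^{2,p}$ solvability of the Dirichlet problem [8, Theorem 9.15]. So Newton's method converges uniformly from every continuous starting function.

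Here $\sigma=K=1$. For $u^0=0$, (2.17) bounds the error by $2^{1-2^j}$ after $\lceil\|b\|\rceil+j$ steps. The same bound holds on every mesh if $-\Delta$ is replaced with a weakly row diagonally dominant matrix with positive diagonal.

## 3. Inner iteration methods

We return to (1.1). Let $\alpha_i\geqslant0$ be a monotonicity modulus of $g_i$, and put $\beta_i=\sum_{j\ne i}|a_{ij}|$. Assume that, for some $\alpha\geqslant0$,

$$a_{ii}>0,\qquad a_{ii}+\alpha_i\geqslant\beta_i+\alpha,\qquad i=1,\dots,n. \tag{3.1}$$

Then the operator

$$g(x)=Ax-b+g_1(x_1)\times\cdots\times g_n(x_n)$$

satisfies (2.1) at any index where $|x_i-x_i'|$ is largest.

By [15, Theorem 3.1], the system $\sum_j a_{ij}z_j+g_i(z_i)\ni b_i$ is solvable for every right side when $a_{ii}>0$ and $a_{ii}+\alpha_i>\beta_i$. Applying this with $a_{ii}+1/\mu$ in place of $a_{ii}$ shows that $1+\mu g$ is onto. Thus $g$ is dominant with modulus $\alpha$, and Section 2 applies to the exact iterates.

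In practice (1.3) is solved approximately. Consider the following *truncated method*. At outer step $m$, start the generalized Jacobi or Gauss–Seidel scheme for (1.3) at $u^m$. Perform any finite positive number of sweeps, which may depend on $m$, and call the result $u^{m+1}$.

Put $\gamma_i(t)=(a_{ii}-\alpha)t+g_i(t)$. By (3.1), this operator is maximal monotone with modulus $\beta_i$. Each update of component $i$ computes the unique $t$ such that

$$\ell_i(s,t)+\gamma_i(t)+\sum_{j\ne i}a_{ij}z_j\ni b_i. \tag{3.2}$$

Here $s=u_i^m$, and each $z_j$ is a value that component $j$ has held during the current outer step. As in the theory of chaotic relaxation [4], the order of the updates will not matter.

**Theorem 3.1.** *Suppose that* (2.2), (2.7) *and* (3.1) *hold. Then the truncated method converges to the unique solution $u$ of* (1.1) *from every starting point. If $v^0\in g(u^0)$, and $r_0,\eta,\Lambda$ are as in Theorem* 2.4, *then*

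$$\|u^m-u\|\leqslant r_0\Big(1-\frac{\eta}{\Lambda+\beta}\Big)^m,\qquad\beta=\max_i\beta_i. \tag{3.3}$$

**Proof.** One sweep places the iterate in the domain of $g$, so we may assume that $v^0$ exists.

Consider two updates of component $i$, with data $(s,z)$ and $(s',z')$ and results $t>t'$. Suppose that $s,s',t,t'$ differ pairwise by at most $D$, and that $|z_j-z_j'|\leqslant D$ for $j\ne i$. Subtracting the two relations (3.2) gives

$$\ell_i(s,t)-\ell_i(s',t')+\beta_i(t-t')\leqslant\beta_iD.$$

By Lemma 2.3,

$$t-t'\leqslant\Big(1-\frac{\eta}{\Lambda+\beta_i}\Big)D, \tag{3.4}$$

for any constants $\eta,\Lambda$ that are valid on an interval containing the four points.

Stop the method after finitely many updates. Let $D$ be the largest difference between two values held so far by the same component, and suppose that $D>0$ is attained in component $i$. By (3.4), the two extreme values cannot both be results of updates. One of them is therefore $u_i^0$, and the other is a result $t$ of (3.2).

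Suppose that $t-u_i^0=D$, the other sign being symmetric. Then $s\in[u_i^0,t]$, so $\ell_i(s,t)\geqslant\psi_i(u_i^0)+\sigma D$. We also have

$$\psi_i(u_i^0)+\gamma_i(u_i^0)+\sum_{j\ne i}a_{ij}u_j^0\ni b_i+(f(u^0)+v^0)_i.$$

Subtracting this from (3.2) yields

$$\sigma D+\beta_iD-\beta_iD\leqslant\|f(u^0)+v^0\|.$$

Thus $D\leqslant r_0$, and all values of each component $i$ lie in $J_i$.

Now let $D_m$ be the supremum of the differences between values held by one component from the start of outer step $m$ onwards. Every component is updated during step $m$. Hence each value held from the start of step $m+1$ onwards was computed from values counted in $D_m$. It follows from (3.4) that

$$D_{m+1}\leqslant\Big(1-\frac{\eta}{\Lambda+\beta}\Big)D_m,\qquad D_0\leqslant r_0.$$

All inner and outer iterates therefore converge to one vector $u$, and (3.3) holds. Since the $\gamma_i$ are closed, passing to the limit in (3.2) shows that $u$ solves (1.1). □

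Recall that $A$ is an *H-matrix with positive diagonal* if there are positive weights $w_i$ such that $\sum_{j\ne i}|a_{ij}|w_j<a_{ii}w_i$ for all $i$. Every nonsingular M-matrix has this property.

**Corollary 3.2.** *Let $A$ be an H-matrix with positive diagonal, and let the $g_i$ be maximal monotone. Let the $\varphi_i$ be continuously differentiable and nondecreasing, with*

$$\varphi_i(t)-\varphi_i(s)\leqslant\big(\varphi_i'(s)+\varphi_i'(t)\big)(t-s)\qquad\text{for } s<t. \tag{3.5}$$

*Then, for every $b$, both the generalized Newton method and the truncated method converge to the unique solution of* (1.1) *from every starting point.*

**Proof.** Substitute $u_i=w_ix_i$ and divide the $i$th relation by $w_i$. Both methods commute with this change of variables, and the hypotheses on $\varphi_i$ and $g_i$ are preserved. The new matrix is strictly diagonally dominant, so (3.1) holds with some $\alpha>0$. Then (2.2) holds with $c=0$, and (3.5) implies (2.7). Theorems 2.4 and 3.1 apply. □

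**Remark 3.3.** Corollary 3.2 contains the convergence assertion of Theorem 2.1, with no sign condition on the off-diagonal entries of $A$ and with convexity weakened to (3.5). Condition (3.5) holds for every nondecreasing function with a continuous quasiconvex derivative. Being linear in $\varphi_i$, it also holds for sums of such functions.

The condition cannot be weakened. If it fails for some $\varphi_i$, then (2.7) fails for all small $\alpha>0$. The proof of Theorem 2.4 then produces a nonconvergent Newton sequence with $A$ equal to $\alpha$ times the identity and all $g_i=0$.
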